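# Going Viral on an Unpredictable Budget: The Worst-Case Price of Causal Control for Resource-Constrained Branching Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mannor and Xu showed that a $K$-type branching process financed by a constant fraction of its own revenue attains its optimal growth rate along a fixed mixture of types. We ask how much of this optimality can be retained when the fraction varies and is revealed one step at a time. For a fixed, known, positive reproduction matrix, we prove that the worst-case factor lost per step, relative to a controller who knows all future fractions, is exactly $(1+\sqrt{4K-3})/2$. For two types this is the golden ratio. The lower bound holds with symmetric revenue and Markov budgets of known law. For random offspring of finite variance, the same constant replaces $1$ as the threshold that the growth factor with foresight must exceed to guarantee that a large population can survive.

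With $h$ steps of advance notice, the worst-case factor lies between $(K-1)^{1/(h+2)}$ and $1+(K-1)^{1/(h+2)}$. If the number of types is unrestricted and the fractions stay within a ratio $r$ of one another, it is $(1+o(1))\ln r/\ln\ln r$ as $r\to\infty$. For two budget levels of ratio $r$, it is exactly $2\sqrt r/(1+\sqrt r)$. The last two lower bounds hold for i.i.d. budgets.

## 1. Introduction

We determine how much growth is lost when the budget of a resource-constrained branching process cannot be predicted. In the model of Mannor and Xu [1], a controller chooses which individuals reproduce, and pays for them with a fraction $\beta$ of current revenue. Their results take $\beta$ and the reproduction matrix to be constant, and they point out both restrictions [1, Sections 1.3 and 8]. A natural strengthening would be a policy that remains rate-optimal however $\beta$ moves. We show that such a policy need not exist, and find exactly how close one can come. Their two applications illustrate the question.

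### 1.1. Example 1: Marketing with a Fluctuating Budget

A firm has $w_i(t)$ active customers of type $i$, each yielding revenue $p_i$. It gives unit-cost coupons to $s_i(t)\le w_i(t)$ of them, and these recruit the next generation, $w(t+1)=Rs(t)$. In period $t$, management releases a fraction $\beta_t$ of revenue for coupons.

A customer can now be useful in two ways. Her recruits may bring revenue, which matters if the next budget is tight. They may instead belong to a scarce and productive type, which matters if the next budget is large enough to use them. The firm must choose before it knows which case will occur. How much faster could it grow if it knew the budgets in advance?

### 1.2. Example 2: Treatment with Unannounced Doses

In the robust treatment benchmark of [1], at most a fraction $\beta$ of the tumor cells survive each round, and an adversary decides which ones. If a varying schedule $\beta_0,\beta_1,\ldots$ is announced, the adversary can prepare for each dose. If the doses are randomized, it cannot. By how much can this secrecy lower the worst-case growth of the tumor?

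### 1.3. Remarks on Modeling Assumptions and Objectives

Our controller knows the matrix, the current population and the current budget. In the deterministic model it therefore knows the immediate result of every action. It lacks only one number for each future period.

The results are worst-case statements. Our hard instances have matrix entries of very different sizes, and in some steps they allow only a small fraction of the population to reproduce. We also show that a large loss requires a wide range of budgets, and that the two numerical examples of [1] suffer no loss.

### 1.4. Overview of the Paper

The main result is that the worst-case loss per step is the positive root of

$$\lambda^{-1}+(K-1)\lambda^{-2}=1. \tag{1}$$

The two terms reflect the two uses of an individual. A shortage of revenue can hurt after one step, but the controller knows which plan maximizes revenue. A shortage of a particular type can occur in $K-1$ further ways, but it takes two steps to hurt.

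Section 2 gives the model, Section 3 the results, and Section 4 some numerical values. Sections 5 to 7 contain the proofs, and Section 8 lists open questions.

### 1.5. Related Work

For constant $\beta$, Mannor and Xu [1] show that a fixed mixture is rate-optimal. They characterize it by a greedy rule for two types with symmetric revenue. They also show that the stochastic process can survive if the optimal growth factor exceeds $1$, and dies out if it is below $1$. Their deterministic system is a von Neumann–Gale model [2]. The stochastic theory of these models studies optimal adapted paths (see [3]), whereas we compare adapted paths with paths that use foresight.

The closest earlier work concerns the value of information for growth. In Kelly's race with $K$ horses [4], foresight is worth up to a factor $K$ per round. Barron and Cover [5] bound the value of side information by mutual information, and Rivoire and Leibler [6] study such bounds for populations. In our setting, the splitting argument behind these results bounds the loss by the number of budget levels. Splitting among plans that maximize single coordinates, as Merlis, Baudry and Perchet [7] do for Markov decision processes, gives the bound $K$. We improve both bounds and supply matching examples. We know of no earlier lower bound for this model.

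Logarithmic dependence on a range is familiar from one-way trading [8]. The golden ratio also occurs for knapsacks of unknown capacity [9], where the loss comes from indivisible items. We borrow three tools. Averaging over plans comes from universal portfolios [10, 11]. The block probabilities in Section 5.2 are Shannon's for symbols of unequal duration [12]. The quantity $D(B)$ in Section 6.1 is the magnitude of a subset of the line [13], whose relation to maximum diversity is developed in [14].

## 2. Problem Formulation

### 2.1. Notation

For $x\in\mathbb R_+^K$, write $\|x\|=\sum_i x_i$ and $\|x\|_p=\sum_i p_ix_i$. The order $\preceq$ is coordinatewise, $e_j$ is the $j$th unit vector, and $\mathbf 1$ is the all-ones vector.

### 2.2. Dynamic System

**Definition 1.** An *instance* $I=(R,p,w(0))$ consists of a $K\times K$ matrix and two vectors, all with positive entries. Given budgets $\beta_t\in(0,1]$, a sequence $(w(t),s(t))$ starting at $w(0)$ is *$\beta$-feasible* if

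$$0\preceq s(t)\preceq w(t),\qquad \|s(t)\|\le\beta_t\|w(t)\|_p,\qquad w(t+1)=Rs(t). \tag{2}$$

The *foresight value* $W_t=W_t(\beta)$ is the maximum of $\|w(t)\|_p$ over these sequences. It depends only on $\beta_0,\ldots,\beta_{t-1}$.

We extend finite feasible sequences by zero actions. The following facts are proved in the Appendix.

**Lemma 1 (Properties of Feasible Sequences).**

1. A countable convex combination of $\beta$-feasible sequences is $\beta$-feasible.
2. Feasible actions remain feasible if $R$, $w(0)$ or $\beta$ is increased entrywise.
3. If the actions $s(t)$ are $v$-feasible, then the actions $s(t)\prod_{i\le t}\min\{1,\beta_i/v_i\}$ are $\beta$-feasible.

In particular, we may mix sequences attaining $W_0,W_1,\ldots$, giving weight $1/((T+1)(T+2))$ to the one for $W_T$. This yields a single feasible sequence with

$$\|w(t)\|_p\ge \frac{W_t}{(t+1)(t+2)}\quad\text{for all }t. \tag{3}$$

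So a controller with foresight does attain the growth rate of $W_t$.

**Definition 2.** A *policy with notice $h$* chooses a feasible $s(t)$ as a function of $\beta_0,\ldots,\beta_{t+h}$. It is *causal* if $h=0$. For $B\subset(0,1]$, the *price* is

$$\Gamma_h(I,B)=\inf_{\pi}\ \sup_{\beta_0,\beta_1,\ldots\in B}\ \limsup_{t\to\infty}\left(\frac{W_t}{\|w(t)\|_p}\right)^{1/t},$$

where $\pi$ ranges over policies with notice $h$.

**Definition 3.** A random budget sequence with finitely many levels *forces loss* $\gamma>0$ against notice $h$ if there is a constant $C$ such that every policy with notice $h$ satisfies

$$\mathbb E\big[\|w(t)\|_p/W_t\big]\le C\gamma^{-t}\quad\text{for all }t. \tag{4}$$

Unless stated otherwise, $h=0$.

By Markov's inequality and the Borel–Cantelli lemma, (4) implies that almost surely $\|w(t)\|_p\le t^2\gamma^{-t}W_t$ for all large $t$. Hence the price is at least $\gamma$. The bound applies even to policies designed for the law of the budgets. By averaging, it also applies to randomized policies.

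## 3. Main Results

### 3.1. The Price with $K$ Types

For $K\ge2$, the positive root of (1) is

$$\lambda_K=\frac{1+\sqrt{4K-3}}{2}.$$

**Theorem 1 (Exact Worst-Case Price).** *Let $K\ge2$.*

1. *Every instance with $K$ types has a causal policy such that $\|w(t)\|_p\ge\lambda_K^{-t}W_t$ for all $t$ and all budget sequences.*
2. *For every $\gamma\in(0,\lambda_K)$, there is an instance with $K$ types and $p=\mathbf 1$ in which a Markov chain on $K$ budget levels forces loss $\gamma$.*

*Thus the supremum of $\Gamma_0(I,(0,1])$ over instances with $K$ types is $\lambda_K$.*

*Remark.* Part 1 holds path by path, so the budgets may be chosen in response to the controller. Its proof also works unchanged for arbitrary positive matrices $R_t$, each revealed together with $\beta_t$. In the worst case, a varying scalar budget therefore does as much harm alone as it does together with such a varying matrix.

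Advance notice reduces the exponent of $K$.

**Theorem 2 (Advance Notice).** *For $K\ge2$ and $h\ge0$, the supremum over instances with $K$ types satisfies*

$$(K-1)^{1/(h+2)}\le\sup_I\Gamma_h(I,(0,1])\le1+(K-1)^{1/(h+2)}.$$

### 3.2. Two Types with Symmetric Revenue

Theorem 1 shows that a loss approaching the golden ratio occurs in the two-type setting of [1, Theorem 2]. Any loss there requires a negative determinant.

**Proposition 1.** *Let $K=2$, $p=\mathbf 1$ and $\det R\ge0$. The causal policy that spends the whole budget, giving priority to a type with the largest column sum, attains $W_t$ for every $t$ and every budget sequence.*

### 3.3. Budgets of Bounded Range

Let $\Gamma(B)=\sup_I\Gamma_0(I,B)$, where the number of types is unrestricted.

**Theorem 3 (Dependence on the Range).** *Let $r>1$.*

1. $\displaystyle \Gamma(\{1/r,1\})=\frac{2\sqrt r}{1+\sqrt r}$.
2. $\displaystyle \frac{2\sqrt r}{1+\sqrt r}\le\Gamma([1/r,1])\le1+\frac{\ln r}{4}$.
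3. $\displaystyle \Gamma([1/r,1])=(1+o(1))\frac{\ln r}{\ln\ln r}$ *as $r\to\infty$.*

*Each lower bound is approached by i.i.d. budgets, in instances where $p$ is a multiple of $\mathbf 1$.*

The upper bound in part 2 uses sub-populations that each pay for themselves. The improvement in part 3 comes from letting one sub-population pay for another.

### 3.4. Stochastic Branching Processes

Now let the population $Z(t)$ be integer-valued. The controller selects an integer vector $0\preceq S(t)\preceq Z(t)$ with $\|S(t)\|\le\beta_t\|Z(t)\|_p$. Each selected individual of type $j$ independently produces an offspring vector, from a fixed law with mean $Re_j$ and finite variance. These offspring form $Z(t+1)$.

A causal policy may use the population history, the budgets $\beta_0,\ldots,\beta_t$ and private randomness. The budgets are independent of the offspring variables and of this randomness. We keep $W_t$ for the foresight value of the deterministic instance.

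**Theorem 4 (Survival Threshold).** *Let $K\ge2$.*

1. *For every instance with $K$ types and every $N$, there is a causal policy with the following property. For each budget sequence with $\liminf W_t^{1/t}>\lambda_K$, and each $Z(0)\succeq Nw(0)$,*
$$\mathbb P\Big(\|Z(t)\|_p\ge\frac{N}{t+1}\lambda_K^{-t}W_t\ \text{ for all }t\Big)=1-O(1/N).$$
*The implied constant may depend on the instance, the offspring laws and the budget sequence.*

2. *For every $\kappa\in(1,\lambda_K)$, there are an instance with $K$ types and $p=\mathbf 1$, and a Markov chain of budgets, such that $\liminf W_t^{1/t}\ge\kappa$ almost surely, yet every causal policy leads to extinction almost surely, from every initial population.*

In part 2, a controller who is told the budgets in advance survives from $N\mathbf 1$ with probability tending to one as $N\to\infty$.

## 4. Numerical Examples

The blogosphere and cell-cycle matrices of [1] are

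$$\begin{pmatrix}143&17\\24&137\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0.75&0.4674\\1.2864&0.9258\end{pmatrix}.$$

Both have positive determinant, so Proposition 1 gives price $1$. In particular, hiding the dose schedule does not improve the robust benchmark in that cell-cycle model.

For general matrices, the worst-case prices with $2$, $3$, $7$ and $91$ types are $1.618\ldots$, $2$, $3$ and $10$. For moderate budget ranges, Theorem 3 nearly determines the price:

| $r$ | Lower bound on $\Gamma([1/r,1])$ | Upper bound |
|---|---|---|
| 2 | 1.171 | 1.174 |
| 4 | 1.333 | 1.347 |
| 10 | 1.519 | 1.576 |

## 5. Proofs of Theorems 1 and 2

We first give a policy that proves both upper bounds. We then reduce the lower bounds to the construction of short blocks of budgets, and construct the blocks.

### 5.1. The Policy

Fix $h\ge0$, and let $\lambda>1$ solve

$$\lambda^{h+1}(\lambda-1)=K-1.$$

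For $h=0$ this is $\lambda_K$. In general, $\lambda\le1+(K-1)^{1/(h+2)}$. So the next statement gives both upper bounds.

**Proposition 2.** *Some policy with notice $h$ satisfies $\|w(t)\|_p\ge\lambda^{-t-h}W_t$ for all $t$ and all budget sequences.*

*Proof.* The policy keeps a reserve of every type, and finances it with plans that maximize revenue.

Let $\bar w_i(t)$ be the maximum of $w_i(t)$ over all $\beta$-feasible sequences, and put

$$\bar s_i(t)=\min\{\bar w_i(t),\beta_tW_t\}.$$

The action at time $t$ of every feasible sequence is dominated by $\bar s(t)$. Therefore

$$\bar s(t)\preceq\bar w(t),\quad \|\bar s(t)\|\le K\beta_tW_t,\quad R\bar s(t)\succeq\bar w(t+1),\quad \|\bar w(t)\|_p\ge W_t. \tag{5}$$

For each $T$, choose a feasible sequence $(w^T,s^T)$ attaining $W_T$, as a function of $\beta_0,\ldots,\beta_{T-1}$. Define weights $\rho_t=\lambda^{-t-h-2}$ and $\sigma_T=(\lambda-1)\lambda^{-T-1}$. They satisfy

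$$\rho_{t-1}=\rho_t+\sigma_{t+h+1},\qquad \sigma_t=(K-1)\rho_t. \tag{6}$$

The policy is

$$s(t)=\rho_t\bar s(t)+\sum_{T=t+1}^{t+h+1}\sigma_Ts^T(t). \tag{7}$$

It uses only $\beta_0,\ldots,\beta_{t+h}$. We show by induction that it is feasible and that

$$w(t)\succeq\rho_{t-1}\bar w(t)+\sum_{T=t}^{t+h}\sigma_Tw^T(t). \tag{8}$$

At $t=0$, all profiles on the right equal $w(0)$, and the weights sum to one.

Assume (8) at time $t$. For $t<T\le t+h$, the term $\sigma_Ts^T(t)$ of (7) is an admissible action for the term $\sigma_Tw^T(t)$ of (8). What remains of the two expressions is

$$s'=\rho_t\bar s(t)+\sigma_{t+h+1}s^{t+h+1}(t),\qquad w'=\rho_{t-1}\bar w(t)+\sigma_tw^t(t).$$

By (5) and (6), we have $s'\preceq\rho_{t-1}\bar w(t)\preceq w'$ and

$$\|s'\|\le(K\rho_t+\sigma_{t+h+1})\beta_tW_t=(\rho_{t-1}+\sigma_t)\beta_tW_t\le\beta_t\|w'\|_p.$$

Adding the terms shows that $s(t)$ is feasible. Applying $R$ to (7) and using (5) gives (8) at time $t+1$.

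Finally, (8) gives $\|w(t)\|_p\ge(\rho_{t-1}+\sigma_t)W_t$, and

$$\rho_{t-1}+\sigma_t\ge\rho_{t-1}+\sigma_{t+h}=\rho_{t-2}=\lambda^{-t-h}.\qquad\square$$

### 5.2. From Blocks to Growth Rates

Take $p=w(0)=\mathbf 1$. Each block will begin with a budget so small that the controller can divide it freely among the types. The rest of the block decides which type was worth selecting.

Let $R^0$ be a nonnegative $K\times K$ matrix. Let $u_1,\ldots,u_M$, with $M\le K$, be finite words of budgets that agree in their first $h$ letters. Write $\ell_j-1\ge h$ for the length of $u_j$.

For $x\succeq0$ with $\|x\|\le1$, let $F_j(x)$ be the largest total population reachable from the profile $R^0x$, using the matrix $R^0$ and the budgets $u_j$. If $u_j$ is empty, then $F_j(x)=\|R^0x\|$.

**Lemma 2.** *Suppose that, for some $\delta\in(0,1)$ and $G_1,\ldots,G_M>0$,*

$$\max_xF_j(x)\ge(1-\delta)G_j,\qquad F_j(x)\le(x_j+\delta)G_j\quad\text{for all }x,j. \tag{9}$$

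*Let $\lambda\ge1$ solve $\sum_j\lambda^{-\ell_j}=1$, and put $\theta=(1+2K\delta)/(1-\delta)$. Then there are a positive matrix $R$ and a budget level $a$ such that the following hold.*

1. *A concatenation of independent blocks, each equal to $(a,u_j)$ with probability $\lambda^{-\ell_j}$, forces loss $\lambda/\theta$ against notice $h$.*
2. *For these budgets there is a constant $g>0$ such that, almost surely, $g\le\liminf W_t^{1/t}\le\limsup W_t^{1/t}\le\theta g$.*

*Proof.* Obtain $R$ by adding $\varepsilon>0$ to every entry of $R^0$. The first inequality in (9) persists by monotonicity. For small $\varepsilon$, the second persists with $2\delta$ in place of $\delta$. Otherwise there would be violating sequences for some fixed $j$ and for values of $\varepsilon$ tending to zero. These sequences are bounded, and a limit point would be feasible for $R^0$ and violate (9).

Choose $a>0$ smaller than every letter of the $u_j$ and every ratio $R_{ij}/\|Re_j\|$. Then $a<1/K$, and every reachable profile satisfies $w_i\ge a\|w\|$ for all $i$. Hence the admissible actions at budget $a$ are exactly the vectors $a\|w\|x$ with $x\succeq0$ and $\|x\|\le1$.

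Let $j_k$ be the index of block $k$ and $T_k$ its starting time, with $T_0=0$. Put

$$L_k=K\prod_{i<k}\big(a(1-\delta)G_{j_i}\big).$$

Applying the two inequalities block by block gives

$$L_k\le W_{T_k}\le\theta^kL_k. \tag{10}$$

The ratios $W_{t+1}/W_t$ are bounded above and away from zero. By the strong law of large numbers, $L_k^{1/T_k}$ converges almost surely to a constant $g>0$. Since $k\le T_k$, part 2 follows from (10).

Now fix a policy with notice $h$. All blocks share their first $h+1$ letters, so the vector $x$ chosen at time $T_k$ depends only on $j_0,\ldots,j_{k-1}$. Set $Y_k=\lambda^{T_k}\theta^{-k}\|w(T_k)\|/L_k$. Then

$$\mathbb E[Y_{k+1}\mid j_0,\ldots,j_{k-1}]\le\frac{Y_k}{\theta}\sum_{j=1}^M\lambda^{-\ell_j}\lambda^{\ell_j}\frac{x_j+2\delta}{1-\delta}\le Y_k.$$

So $Y_k$ is a supermartingale with $Y_0=1$.

Fix $t$, let $\ell=\max_j\ell_j$, and let $\tau$ be the first $k$ with $T_k>t-\ell$. This is a stopping time with $\tau\le T_\tau\le t$. In one step a population grows by at most a constant factor, and $W_t$ shrinks by at most a constant factor. Hence, for a constant $C$,

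$$\frac{\|w(t)\|}{W_t}\le C\frac{\|w(T_\tau)\|}{L_\tau}\le C\lambda^\ell(\theta/\lambda)^tY_\tau.$$

Optional stopping gives $\mathbb EY_\tau\le1$, which proves part 1. $\square$

### 5.3. The Lower Bound in Theorem 1

Let $n$ be large, with $K$ fixed. Define

$$R^0e_1=n^{6K-2}e_K,\qquad R^0e_j=n^{3j}e_{j-1}+n^{6K-2j}e_K\quad(2\le j\le K).$$

The column sums are $c_j=(1+O(1/n))n^{6K-2j}$, and they decrease in $j$.

Let $u_1$ be empty and $G_1=c_1$. Since $F_1(x)=\sum_ic_ix_i$, condition (9) holds for $j=1$ with $\delta=O(1/n)$.

For $j\ge2$, let $u_j$ consist of one letter $b_j$, where

$$b_j=n^{3j+3-6K}<1,\qquad G_j=n^{6K+j+2}.$$

*First inequality in (9).* Take $x=n^{-1}e_1+(1-n^{-1})e_j$. Then $\|R^0x\|\ge n^{6K-3}$, so the budget $b_j$ pays for at least $n^{3j}$ individuals. There are $(1-n^{-1})n^{3j}$ individuals of type $j-1$. Selecting them yields at least

$$(1-n^{-1})n^{3j}n^{6K-2(j-1)}=(1-n^{-1})G_j.$$

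*Second inequality in (9).* Take any $x$. For $i<j$, there are exactly $n^{3(i+1)}x_{i+1}$ individuals of type $i$. The selected individuals of types $i\ge j$ number at most $b_jc_1$ in total, and each has at most $c_j$ offspring. Thus

$$
\begin{aligned}
F_j(x)&\le\sum_{i<j}c_in^{3(i+1)}x_{i+1}+c_jb_jc_1\\
&\le(1+O(1/n))\Big(\sum_{k=2}^jG_kx_k+\frac{G_j}{n}\Big)\le(x_j+O(1/n))G_j.
\end{aligned}
$$

Lemma 2 now applies with $h=0$, one block of length $1$ and $K-1$ blocks of length $2$. Its equation for $\lambda$ is (1), and $\theta\to1$ as $n\to\infty$.

The budgets form a Markov chain on $\{a,b_2,\ldots,b_K\}$. From $a$, it stays at $a$ with probability $\lambda_K^{-1}$ and moves to each $b_j$ with probability $\lambda_K^{-2}$. From $b_j$, it returns to $a$. This completes the proof of Theorem 1. $\square$

### 5.4. The Lower Bound in Theorem 2

Fix $K$ and $h$, and define

$$R^0e_j=n^{3j}e_j+n^{6K-2j}e_K\quad(j<K),\qquad R^0e_K=0.$$

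Let $c_j$ be the column sums, and let $H=\max_{i<K}c_in^{3ih}$ be attained at $i_0$. For $j<K$, let $u_j$ consist of $h$ ones followed by $b_j$, where

$$b_j=\frac{n^{3j(h+1)+1}}{H}\le\frac{n^{3j+1}}{c_j}\le1,\qquad G_j=c_jn^{3j(h+1)}.$$

The profile that faces $b_j$ is dominated by $(R^0)^{h+1}x$, with equality if everyone is selected in the preceding $h$ steps. This vector has $n^{3i(h+1)}x_i$ individuals of each type $i<K$. Its total size is $\sum_{i<K}c_in^{3ih}x_i\le H$.

For $x=n^{-1}e_{i_0}+(1-n^{-1})e_j$, the total is at least $H/n$. The last budget then pays for all individuals of type $j$, so $F_j(x)\ge(1-n^{-1})G_j$.

For any $x$, a type $i\le j$ contributes at most $G_ix_i$, and $G_i=O(G_j/n)$ for $i<j$. The types $i>j$ have column sums $O(c_j/n^2)$ and share a budget of at most $b_jH$. Together they contribute $O(G_j/n)$.

So (9) holds with $\delta=O(1/n)$, for $K-1$ blocks of length $h+2$. Lemma 2 applies with $\lambda=(K-1)^{1/(h+2)}$. Letting $n\to\infty$ proves Theorem 2. $\square$

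## 6. Proof of Theorem 3

We give two policies and then one construction for all the lower bounds. For a finite word $v$ of budgets, of length $|v|$, let $(w^v,s^v)$ be a $v$-feasible sequence attaining $W_{|v|}(v)$. We call it the *plan* for $v$.

### 6.1. Plans That Pay for Themselves

For $B=\{b_1<\cdots<b_M\}$, put $b_0=0$ and

$$D(B)=\sum_{i=1}^M\frac{\sqrt{b_i}-\sqrt{b_{i-1}}}{\sqrt{b_i}+\sqrt{b_{i-1}}}=1+\sum_{i=2}^M\tanh\Big(\frac14\ln\frac{b_i}{b_{i-1}}\Big).$$

**Proposition 3.** $\Gamma(B)\le D(B)$.

*Proof.* Fix $T$. Following the plan for $v\in B^T$, rescaled as in Lemma 1(3), is a causal policy. Under budgets $\beta\in B^T$, it earns the fraction

$$A(v,\beta)=\frac{W_T(v)}{W_T(\beta)}\prod_{t<T}\min\{1,\beta_t/v_t\}$$

of the foresight value.

Let $f_v\in L^2((0,1]^T)$ be the indicator of the box $\prod_t(0,v_t]$, divided by $\prod_t\sqrt{v_t}$. The arithmetic–geometric mean inequality gives

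$$\frac{A(v,\beta)+A(\beta,v)}2\ge\prod_{t<T}\frac{\min\{v_t,\beta_t\}}{\sqrt{v_t\beta_t}}=\langle f_v,f_\beta\rangle.$$

Let $\psi$ equal $1/(\sqrt{b_i}+\sqrt{b_{i-1}})$ on $(b_{i-1},b_i]$ and zero beyond $b_M$. Then $\int_0^{b_i}\psi=\sqrt{b_i}$ and $\int\psi^2=D(B)$. Hence $\Psi=\psi^{\otimes T}$ satisfies $\langle f_v,\Psi\rangle=1$ for all $v\in B^T$, and $\langle\Psi,\Psi\rangle=D(B)^T$.

For every probability distribution $P$ on $B^T$, the Cauchy–Schwarz inequality now gives

$$\sum_{v,\beta}P(v)P(\beta)A(v,\beta)\ge\Big\|\sum_vP(v)f_v\Big\|_{L^2}^2\ge D(B)^{-T}.$$

Thus every distribution of $\beta$ has a reply with expected payoff at least $D(B)^{-T}$. By the minimax theorem for matrix games, some distribution $\mu$ satisfies $\sum_v\mu(v)A(v,\beta)\ge D(B)^{-T}$ for all $\beta\in B^T$.

Mix the rescaled plans according to $\mu$, and then mix over $T$ as in (3). The resulting causal policy satisfies $\|w(t)\|_p\ge D(B)^{-t}W_t/((t+1)(t+2))$. $\square$

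This gives the upper bound in part 1. For part 2, round each budget down to a geometric grid from $1/r$ to $1$ with ratio $\Lambda$. By Lemma 1(3), rounding reduces $W_t$ by a factor of at most $\Lambda^t$. Since $\tanh x\le x$, the grid has $D\le1+\frac14\ln r$. Let $\Lambda\downarrow1$.

### 6.2. Plans That Pay for One Another

**Proposition 4.** *For every integer $M\ge1$, we have $\Gamma([1/r,1])\le M+r^{1/M}-1$.*

*Proof.* Put $\Lambda=r^{1/M}$, $\lambda=M+\Lambda-1$ and $C=1-M/\lambda>0$. This time round each budget *up*, to a point $\hat\beta_t$ of the grid $\{\Lambda^{-k}:0\le k<M\}$. Then $\beta_t\le\hat\beta_t\le\Lambda\beta_t$ and $\hat W_t:=W_t(\hat\beta)\ge W_t$.

Let $V_t$ be the set of finite grid words that begin with $\hat\beta_0\cdots\hat\beta_{t-1}$, including that word itself. Use the causal rule

$$s(t)=C\sum_{v\in V_{t+1}}\lambda^{-|v|}s^v(t).$$

Because $C\sum_{T\ge0}M^T\lambda^{-T}=1$, the resulting profile is

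$$w(t)=C\sum_{v\in V_t}\lambda^{-|v|}w^v(t)\quad\text{for all }t\ge0.$$

Since $V_{t+1}\subset V_t$, we have $s(t)\preceq w(t)$.

To check the budget, put $X=\sum_{v\in V_{t+1}}\lambda^{-|v|}\|w^v(t)\|_p$. Every plan in this sum has revenue at most $\hat W_t$ at time $t$, so

$$X\le\hat W_t\sum_{k\ge0}M^k\lambda^{-t-1-k}=\frac{\lambda^{-t}\hat W_t}{\Lambda-1}.$$

The word $\hat\beta_0\cdots\hat\beta_{t-1}$ lies in $V_t\setminus V_{t+1}$, and its plan has revenue $\hat W_t$ at time $t$. Therefore

$$\|s(t)\|\le C\beta_t\Lambda X\le C\beta_t\big(X+\lambda^{-t}\hat W_t\big)\le\beta_t\|w(t)\|_p.$$

The rule is feasible, and the same plan gives $\|w(t)\|_p\ge C\lambda^{-t}W_t$. $\square$

Write $L=\ln r$, fix $\varepsilon>0$, and take $M=\lceil(1+\varepsilon)L/\ln L\rceil$. Then $r^{1/M}\le L^{1/(1+\varepsilon)}=o(L/\ln L)$. Since $\varepsilon$ is arbitrary, this proves the upper bound in part 3.

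### 6.3. A Lower Bound for Independent Budgets

Fix $B=\{b_1<\cdots<b_M\}\subset(0,1]$ and gains $g_1,\ldots,g_M>0$. For $\mu\succeq0$ with $\|\mu\|\le1$, consider the fractional knapsack value

$$Q_j(\mu)=\max\Big\{\sum_ig_iz_i:\ 0\preceq z\preceq\mu,\ \sum_ib_iz_i\le b_j\Big\}.$$

The next construction makes a causal controller choose $\mu$ before learning $j$, in every period.

**Proposition 5.** *Suppose that*

$$\frac1M\sum_{j=1}^M\frac{Q_j(\mu)}{g_j}\le\frac1\gamma\quad\text{for all such }\mu. \tag{11}$$

*Then, for every $\gamma'\in(0,\gamma)$, i.i.d. uniform budgets on $B$ force loss $\gamma'$ in some instance where $p$ is a multiple of $\mathbf 1$.*

*Proof.* We choose a small $\eta>0$, a large integer $m$ and a small $\zeta>0$, in that order. Put $\varepsilon=M^{-m}/2$ and $p=\varepsilon\mathbf 1$. Write $g(b_i)=g_i$.

*The instance.* There is a *worker* type $[v]$ for every nonempty word $v$ over $\{1,\ldots,M\}$ of length at most $m$. There is also a *starter* type $\langle v\rangle$ for every word of length $m$. Let $K$ be the total number of types.

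For a word $v$ with first letter $i$, let $y_v$ be the probability vector that puts mass $\varepsilon b_i$ on $[v]$ and spreads the rest evenly over the starters. Let $y_\varnothing$ be uniform on the starters. Each of these vectors gives every starter mass at least $(1-\varepsilon)M^{-m}\ge\varepsilon$. Define

$$Re_{[iv]}=\frac{g_i}{\varepsilon b_i}(y_v+\zeta\mathbf 1),\qquad Re_{\langle v\rangle}=\frac\eta\varepsilon(y_v+\zeta\mathbf 1),\qquad w(0)=y_\varnothing+\zeta\mathbf 1.$$

*Growth with foresight.* By monotonicity, we may take $\zeta=0$ when bounding $W_t$ from below.

From the profile $Ny_\varnothing$ at time $t$, spend the whole budget on the starter whose word $v$ lists the indices of the next $m$ budgets. This produces $\eta\beta_tNy_v$. Next, from a profile $Ny_{iv}$ facing budget $b_i$, select all workers. This uses exactly the budget and produces $g_iNy_v$. After $m$ such steps the word is empty, and we repeat.

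With $c=\min\{1,\eta b_1/\max_ig_i\}$, which does not depend on $m$, we obtain

$$W_t\ge\varepsilon\,c^{1+t/(m+1)}\prod_{k<t}g(\beta_k). \tag{12}$$

*Growth of a causal policy.* Every profile has the form $w(t)=\sum_vn_v(y_v+\zeta\mathbf 1)$, where the coefficients $n_v\ge0$ are determined by $\beta_0,\ldots,\beta_{t-1}$. Put

$$N_t=\sum_vn_v=\frac{\|w(t)\|}{1+K\zeta}.$$

If $N_t>0$, let $\mu_i$ be the share of this sum carried by words with first letter $i$.

Suppose that $\beta_t=b_j$ and that the policy selects $\varepsilon b_iz_iN_t$ workers with first letter $i$. Then (2) gives

$$z_i\le\mu_i+\frac{K\zeta}{\varepsilon b_i},\qquad \sum_ib_iz_i\le(1+K\zeta)b_j,\qquad \frac{N_{t+1}}{N_t}\le\sum_ig_iz_i+(1+K\zeta)\eta.$$

The vector with coordinates $\min\{z_i,\mu_i\}/(1+K\zeta)$ is admissible for $Q_j(\mu)$. It differs from $z$ by $O(\zeta)$, uniformly in $\mu$ and $z$. For small enough $\zeta$, it follows that $N_{t+1}\le(Q_j(\mu)+2\eta)N_t$.

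The budget $\beta_t$ is uniform and independent of the past. So (11) and induction give

$$\mathbb E\Big[N_t\Big/\prod_{k<t}g(\beta_k)\Big]\le\Big(\frac1\gamma+\frac{2\eta}{\min_ig_i}\Big)^t.$$

Together with (12), this forces loss $c^{1/(m+1)}\big(1/\gamma+2\eta/\min_ig_i\big)^{-1}$. That exceeds $\gamma'$ when $\eta$ is small and $m$ is large. $\square$

### 6.4. Choice of Gains

*Two levels.* Take $(b_1,b_2)=(1/r,1)$ and $g_i=\sqrt{b_i}$. At the lower budget, $z_2\le(1-z_1)/r$. Hence

$$\frac{Q_1(\mu)}{g_1}\le\mu_1+\frac{1-\mu_1}{\sqrt r},\qquad \frac{Q_2(\mu)}{g_2}\le\frac{\mu_1}{\sqrt r}+1-\mu_1.$$

The sum is at most $1+r^{-1/2}$, so (11) holds with $\gamma=2\sqrt r/(1+\sqrt r)$. This proves the lower bounds in parts 1 and 2.

*Wide range.* For large $L=\ln r$, take

$$M=\lfloor L/\ln L\rfloor,\qquad q=\sqrt{\ln L},\qquad b_i=L^{i-M},\qquad g_i=q^i.$$

All the levels lie in $[1/r,1]$, since $L^M\le r$.

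The items $i\le j$ contribute at most $\sum_{i\le j}\mu_iq^{i-j}$ to $Q_j(\mu)/g_j$. The ratio $g_i/b_i$ decreases in $i$, so the items $i>j$ together contribute at most $q/L$. Summing over $j$,

$$\sum_j\frac{Q_j(\mu)}{g_j}\le\frac q{q-1}+\frac{Mq}{L}\le\frac q{q-1}+\frac1q=1+o(1).$$

So (11) holds with $\gamma=(1-o(1))M$. This completes the proof of Theorem 3. $\square$

## 7. Proof of Theorem 4

As in [1, Section 7], we use concentration for survival and expected populations for extinction.

*Part 1.* Let $(w(t),s(t))$ be any feasible sequence with $\liminf\|w(t)\|^{1/t}>1$. As long as

$$Z(t)\succeq\frac N{t+1}w(t), \tag{13}$$

select $S(t)=\lfloor Ns(t)/(t+1)\rfloor$, rounding each coordinate. This action is admissible. If (13) ever fails, select nobody.

There are $c,\epsilon>0$ with $\|s(t)\|\ge ce^{\epsilon t}$ for all $t$. Also, $w_i(t+1)\ge(\min_{k,j}R_{kj})\|s(t)\|$.

Suppose that (13) has held through time $t$. The conditional mean of $Z_i(t+1)$ exceeds its target $Nw_i(t+1)/(t+2)$ by at least

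$$\frac{Nw_i(t+1)}{(t+1)(t+2)}-\sum_jR_{ij}.$$

For large $N$, this is at least $c'N\|s(t)\|/(t+2)^2$ for all $t$, where $c'>0$ is a constant. The conditional variance is $O(N\|s(t)\|)$. By Chebyshev's inequality and a union bound, (13) fails at some time with probability

$$O\Big(\sum_{t\ge0}\frac{(t+2)^4}{N\|s(t)\|}\Big)=O(1/N).$$

Apply this to the sequence generated by the policy of Theorem 1. The rule for $S(t)$ is then causal, and part 1 follows. Applying it to the sequence in (3) proves the statement about foresight that follows Theorem 4.

*Part 2.* Use the instance of Section 5.3, with $n$ so large that $\theta^2\kappa<\lambda_K$. Multiplying $R$ by a constant multiplies feasible profiles at time $t$ by the $t$th power of that constant, and preserves (4). Multiply $R$ by $\kappa/g$, with $g$ from Lemma 2. Then, almost surely,

$$\kappa\le\liminf W_t^{1/t}\le\limsup W_t^{1/t}\le\theta\kappa.$$

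Fix a causal policy for the stochastic process, and choose $N\ge1$ with $Z(0)\preceq N\mathbf 1$. Let $s(t)$ be the expectation of $S(t)/N$ with the budget sequence held fixed. It depends only on $\beta_0,\ldots,\beta_t$.

The constraints are linear, and $\mathbb E[Z(t+1)\mid\beta]=NRs(t)$. So these actions form a causal policy for the deterministic instance. By Lemma 2,

$$\mathbb E\big[\|Z(t)\|/W_t\big]\le CN(\theta/\lambda_K)^t.$$

Markov's inequality and the Borel–Cantelli lemma give

$$\limsup\|Z(t)\|^{1/t}\le\theta^2\kappa/\lambda_K<1$$

almost surely. Since $Z(t)$ is integer-valued, it is eventually zero. $\square$

## 8. Conclusions and Future Work

Once the budget fraction varies unpredictably, the rate-optimality of [1] can be retained up to a factor $\lambda_K$ per step, and in general no better. The same constant is the margin of growth needed to guarantee that the stochastic process can survive.

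Three questions remain open. Our lower bound for fixed $K$ uses Markov budgets, and we do not know the worst-case loss for fixed $K$ with i.i.d. budgets. For $h\ge1$, Theorem 2 determines the worst-case price only to within an additive $1$. Finally, we have not determined $\Gamma(B)$ exactly for three or more budget levels.

## Appendix: Other Proofs

**Proof of Lemma 1.** The constraints (2) are linear, and the feasible profiles and actions at each fixed time are bounded. This gives part 1. In part 2, the same actions produce larger profiles and face weaker constraints.

For part 3, put $m_t=\prod_{i<t}\min\{1,\beta_i/v_i\}$. The new profile is $m_tw(t)$ and the new action is $m_{t+1}s(t)$. Feasibility follows from $m_{t+1}\le m_t$ and $m_{t+1}v_t\le m_t\beta_t$. $\square$

**Proof of Proposition 1.** Label the types so that the column sums satisfy $c_1\ge c_2$. Because $\beta_t\le1$, every admissible action can be enlarged to one that uses the whole budget. By induction, every feasible sequence is dominated by one that always does so.

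For such a sequence, let $x_t$ and $y_t$ be the shares of type $1$ in $w(t)$ and $s(t)$. Then $y_t\le\min\{1,x_t/\beta_t\}$, with equality for the priority policy. Moreover,

$$x_{t+1}=\frac{R_{11}y_t+R_{12}(1-y_t)}{c_1y_t+c_2(1-y_t)}.$$

The derivative of this expression in $y_t$ has the sign of $R_{11}c_2-R_{12}c_1=\det R\ge0$. By induction, the priority policy maximizes every $y_t$. It therefore maximizes every factor $\|w(t+1)\|/\|w(t)\|=\beta_t(c_1y_t+c_2(1-y_t))$. $\square$

## References

[1] S. Mannor and K. Xu, "Go viral, or not: Rate-optimal control for resource-constrained branching processes," arXiv:1203.1072, 2012.

[2] D. Gale, "The closed linear model of production," in *Linear Inequalities and Related Systems*, Princeton University Press, 1956.

[3] E. Babaei, I. V. Evstigneev and K. R. Schenk-Hoppé, "Log-optimal and rapid paths in von Neumann–Gale dynamical systems," arXiv:1811.08474, 2018.

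[4] J. L. Kelly, "A new interpretation of information rate," *Bell System Technical Journal*, 35, 1956.

[5] A. R. Barron and T. M. Cover, "A bound on the financial value of information," *IEEE Transactions on Information Theory*, 34, 1988.

[6] O. Rivoire and S. Leibler, "The value of information for populations in varying environments," arXiv:1010.5092, 2010.

[7] N. Merlis, D. Baudry and V. Perchet, "The value of reward lookahead in reinforcement learning," arXiv:2403.11637, 2024.

[8] R. El-Yaniv, A. Fiat, R. M. Karp and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, 30, 2001.

[9] Y. Disser, M. Klimm, N. Megow and S. Stiller, "Packing a knapsack of unknown capacity," *SIAM Journal on Discrete Mathematics*, 31, 2017.

[10] T. M. Cover, "Universal portfolios," *Mathematical Finance*, 1, 1991.

[11] A. Blum and A. Kalai, "Universal portfolios with and without transaction costs," *Machine Learning*, 35, 1999.

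[12] C. E. Shannon, "A mathematical theory of communication," *Bell System Technical Journal*, 27, 1948.

[13] T. Leinster and S. Willerton, "On the asymptotic magnitude of subsets of Euclidean space," *Geometriae Dedicata*, 164, 2013.

[14] T. Leinster and M. W. Meckes, "Maximizing diversity in biology and beyond," arXiv:1512.06314, 2015.
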